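# Spectral upper bounds on the partition function

Claude

*Autonomous unpublished manuscript*

**Abstract** For generalized associative potentials, the tree reweighted (TRW) upper bound has a closed form that depends on the entries of each potential but not on their arrangement. We ask what can be gained from the arrangement. The answer is a new upper bound for every discrete pairwise Markov random field with positive potentials. An edge with appearance probability $\rho$ can now contribute through the $\ell^{1/(1-\rho)}$ norm of the singular values of its rescaled potential. Like TRW, the bound has one term per node and one per edge, and it is never larger than TRW with the same weights. If all weights are at least $1/2$, it is strictly smaller as soon as one edge with $1/2<\rho<1$ has a potential of rank above one. This covers grids, but gives nothing on large complete graphs with uniform weights. A piecewise version, defined by a convex minimization, has the same guarantees. We deduce a closed-form bound on how far the log partition function can exceed the optimized Bethe approximation, for arbitrary node potentials. For zero-field $\pm J$ Ising models on 3-edge-connected cubic graphs of large girth, a closed-form version beats every convex decomposition into planar subgraphs. For a fixed graph with a cycle, weights above $1/2$ and bounded i.i.d. random potentials, our error vanishes as the number of labels grows, while that of optimized TRW does not.

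**Keywords** Partition function · Graphical model · Associative potential · Variational methods · Schatten norm

## 1 Introduction

Upper bounds on the partition function are used to train graphical models and to certify approximate inference. The standard bound built from nodes and edges is the TRW bound of Wainwright et al. (2005). It is usually tightened by optimizing its edge weights, or by replacing trees with larger tractable subgraphs such as planar ones (Globerson and Jaakkola 2007a).

Krishnamurthy et al. (2008) found that TRW has a closed form when the rows and columns of each potential are permutations of one list of numbers. Their formula sees only the list, and they take the cyclic arrangement as representative of all the others. The partition function does depend on the arrangement. Is there a bound of the same shape that makes use of it? If so, does it say anything about potentials that have no structure at all?

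For cyclic potentials the Fourier transform suggests an answer. Fourier duality is an established tool for estimating partition functions (Molkaraie and Loeliger 2013), and Bennett and Jeong (2022) observed that it improves Brascamp–Lieb inequalities on abelian groups. A general model has no such transform. Mingo and Speicher (2012) bound sums over graphs of arbitrary matrices by operator norms, but their bound does not dominate TRW. Neither does the biclique bound of Sah et al. (2020) for triangle-free graphs, which we compare with ours in Sect. 6. Semidefinite relaxations (e.g. Beyler and Bach 2024) couple all the variables through one matrix, and we make no comparison with them.

**Our contributions** In Sect. 3 we bound the partition function by singular values when the potentials are invariant under a transitive group, which need not be abelian. We also show that the resulting closed form is false for some generalized associative potentials.

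Section 4 contains the main result: a *spectral reweighted* (SRW) bound for arbitrary pairwise models, and its strict improvement over TRW for weights above $1/2$ (Facts 4 and 6). The idea is that $k$ independent copies of any model split into polynomially many models invariant under the symmetric group. Szegedy (2015) used a reduction of this kind for Sidorenko's conjecture.

In Sect. 5 we derive the error bound for the Bethe approximation. In Sect. 6 we quantify the gain on two families of models.

## 2 Preliminaries

### 2.1 Graphical model basics

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, each taking one of $m$ labels. The finite parameters $\Theta$ consist of vectors $\theta_s$ and matrices $\theta_e$. We put $\Psi_e(i,j)=\exp\theta_e(i,j)$ and

$$Z(\Theta)=\sum_x\prod_{s}e^{\theta_s(x_s)}\prod_{e=(s,t)}\Psi_e(x_s,x_t),\qquad A(\Theta)=\log Z(\Theta).$$

We write $H$ for entropy and $I$ for mutual information.

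### 2.2 The TRW and Bethe approximations

Fix a distribution $p$ on spanning trees, and let $\rho_e$ be the probability that the tree contains $e$. We assume $\rho_e>0$ unless stated otherwise, and write
$$q_e=1/(1-\rho_e)\in[1,\infty].$$
For an edge potential $\theta$, a weight $r$ and label distributions $\mu,\nu$, let

$$R_r(\mu,\nu)=\max_\tau\ \langle\tau,\theta\rangle-rI(\tau),$$

where $\tau$ ranges over joint distributions with marginals $\mu,\nu$. In a sum over edges, each term uses the potential of its own edge. The TRW bound is

$$\mathrm{TRW}(\Theta,\rho)=\max_{\mu}\ \sum_s\big(\langle\theta_s,\mu_s\rangle+H(\mu_s)\big)+\sum_{e=(s,t)}R_{\rho_e}(\mu_s,\mu_t).\tag{1}$$

Setting every weight in (1) to 1 defines the optimized Bethe approximation $\mathrm{Bethe}(\Theta)$.

The possible vectors $\rho$ are the nonnegative ones that sum to $n-1$ and give weight at most $|U|-1$ to the edges inside each nonempty node set $U$ (Edmonds 1971). Any nonnegative vector satisfying the inequalities can be increased to such a $\rho$. Hence weights that all exceed $1/2$ exist exactly when every set of $k\ge2$ nodes spans at most $2k-3$ edges. Examples are triangle-free planar graphs, series-parallel graphs, and graphs of maximum degree three other than $K_4$. On a 3-edge-connected cubic graph, a proper subset $U$ spans at most $3(|U|-1)/2$ edges, so the uniform weights $2(n-1)/(3n)$ are valid.

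We call $L\subseteq E$ *tight* if $\sum_{e\in L}\rho_e$ equals the size of a maximal forest in $L$. Every tree in the support of $p$ then meets $L$ in a maximal forest. Both $\emptyset$ and $E$ are tight, and tight sets are closed under intersection because rank is submodular.

### 2.3 Schatten norms

For a matrix $M$, let $\|M\|_q$ be the $\ell^q$ norm of its singular values. This norm is multiplicative under tensor products and does not increase when rows or columns are deleted.

A *kernel* is a function $W$ on a product of finite probability spaces $(X,\mu)\times(Y,\nu)$. It acts by $(Wf)(x)=\mathbb E_yW(x,y)f(y)$, and its Schatten norms are

$$\|W\|_{q;\mu,\nu}=\|D_\mu^{1/2}WD_\nu^{1/2}\|_q,\qquad D_\mu=\operatorname{diag}(\mu).$$

For uniform measures we write $\|W\|_{(q)}$. Powers of kernels are taken entrywise.

The next inequality is a case of the Hausdorff–Young theorem of Russo (1977). We give a proof because we need the strict form.

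**Fact 1** *Let $\mu,\nu$ be positive, and let $K$ be a positive kernel whose row and column means all equal 1. For $1/2\le r\le1$ we have $\|K^r\|_{1/(1-r);\mu,\nu}\le1$. The inequality is strict if $1/2<r<1$ and $K\not\equiv1$.*

*Proof* Put $M(z)=D_\mu^{1/2}K^zD_\nu^{1/2}$. On the line $\operatorname{Re}z=1/2$ we have $\|M(z)\|_2^2=\mathbb EK=1$. On the line $\operatorname{Re}z=1$ we have $\|M(z)\|_\infty\le1$, since unit vectors $u\in L^2(\mu)$, $v\in L^2(\nu)$ satisfy

$$|\mathbb E\,\bar uK^zv|\le\mathbb E\,K|u||v|\le\tfrac12\mathbb E\,K(|u|^2+|v|^2)=1.\tag{2}$$

By duality there is a matrix $B$ with $\|B\|_{1/r}=1$ and $\operatorname{tr}BM(r)=\|M(r)\|_{1/(1-r)}$. Obtain $B(z)$ by raising its nonzero singular values to the power $z/r$. The function $f(z)=\operatorname{tr}B(z)M(z)$ is analytic and bounded on the strip between the two lines, and $|f|\le1$ on both lines. Hence $f(r)\le1$.

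If $f(r)=1$ at an interior point, then $f\equiv1$ by the maximum principle. So for every real $y$, equality is attained in (2) at $z=1+iy$. Since $K>0$, this forces $|u|\equiv|v|\equiv1$ and makes $\bar uK^{iy}v$ constant. Thus $K^{iy}$ has rank one for all $y$, and every cross-ratio of $K$ is 1. A rank-one kernel with unit means is identically 1. □

### 2.4 Special classes of potentials

Following Krishnamurthy et al. (2008), a potential is *generalized associative* if its rows and columns are permutations of one list. It is *cyclic* if it depends only on $i+j$ modulo $m$. Suppose that all edge potentials are generalized associative and that there are no node potentials. Let $c_e$ be the row sum of $\Psi_e$. Their closed forms for TRW and for the loopy belief propagation (LBP) value at uniform messages can be written as

$$\mathrm{TRW}=n\log m+\sum_e\rho_e\log\mathbb E\,\Psi_e^{1/\rho_e},\qquad \mathrm{LBP}=n\log m+\sum_e\log\frac{c_e}{m},\tag{3}$$

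where $\mathbb E$ averages over the entries.

We need one more class. Let a finite group $\Gamma$ act transitively on a finite set $X_s$ for each node $s$. A complex kernel $W_e$ on $X_s\times X_t$ is *invariant* if $W_e(gx,gy)=W_e(x,y)$ for all $g\in\Gamma$. Ising and Potts potentials of either sign are invariant under all permutations of the labels.

## 3 New analysis of invariant potentials

For invariant kernels put
$$\Lambda=\mathbb E\prod_{e=(s,t)}W_e(x_s,x_t),$$
with the $x_s$ independent and uniform. We first prove

$$|\Lambda|\le\prod_e\|W_e\|_{(q_e)}.\tag{4}$$

In Sects. 3.1 and 3.2 we allow zero weights and parallel edges, but no loops. We may assume that no kernel is identically zero.

### 3.1 A single spanning tree

Take a singular value decomposition $W(x,y)=\sum_i\sigma_i\phi_i(x)\overline{\psi_i(y)}$ of an invariant kernel, with all $\sigma_i>0$. The operator $W$ commutes with translation by $g$, so translation preserves each singular subspace. Hence
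$$\psi_i(gy)=\sum_j\pi_{ij}(g)\psi_j(y),$$
where $\pi(g)$ is unitary and $\pi_{ij}(g)=0$ unless $\sigma_i=\sigma_j$. The functions $\phi_i=W\psi_i/\sigma_i$ obey the same rule. With $u_i=\sqrt{\sigma_i}\,\phi_i$ and $v_i=\sqrt{\sigma_i}\,\overline{\psi_i}$ we get

$$W(x,y)=\sum_iu_i(x)v_i(y),\qquad u(gx)=\pi(g)u(x),\qquad v(gy)=\overline{\pi(g)}\,v(y).\tag{5}$$

By transitivity the Euclidean lengths $|u(x)|$ and $|v(y)|$ are constant. Averaging their squares shows that both equal $\|W\|_{(1)}^{1/2}$.

Now let $\rho$ be the indicator of a spanning tree $T$, and choose a root. Expand each edge outside $T$ by (5). This places a vector at each endpoint of the edge, and the two vectors share an index.

Working up from the leaves, define tensor-valued functions $M_s$ as follows. A child $c$ of $s$ sends the message
$$N_c(x)=\mathbb E_y\,W_{sc}(x,y)M_c(y).$$
To form $M_s(x)$, multiply the messages $N_c(x)$ and the vectors placed at $s$, and sum over every index that occurs twice. Each index is summed at the lowest common ancestor of its two endpoints. By the distributive law, $\Lambda=\mathbb E\,M_{\rm root}$.

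An index summed at $s$ occurs in two different factors. By Cauchy–Schwarz, contracting two tensors along shared indices gives a tensor whose Euclidean norm is at most the product of theirs. Taking the factors one at a time gives

$$|M_s(x)|\le\prod_{c\text{ child of }s}|N_c(x)|\prod_{e\ni s,\ e\notin T}\|W_e\|_{(1)}^{1/2}.\tag{6}$$

By induction, replacing $x$ by $gx$ in $M_s$ or $N_c$ applies $\pi_e(g)$ or its conjugate to each open index. This uses the invariance of the tree kernels, and the cancellation of $\pi_e(g)$ against its conjugate on a summed index. These maps are unitary, so $|M_s|$ and $|N_c|$ are constant functions. Applying the operator norm to each coordinate therefore gives the pointwise estimate

$$|N_c|^2=\mathbb E|N_c|^2\le\|W_{sc}\|_{(\infty)}^2\,\mathbb E|M_c|^2=\|W_{sc}\|_{(\infty)}^2\,|M_c|^2.\tag{7}$$

Together, (6) and (7) give
$$|\Lambda|\le\prod_{e\in T}\|W_e\|_{(\infty)}\prod_{e\notin T}\|W_e\|_{(1)},$$
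which is (4) for this $\rho$.

### 3.2 Convex combinations of trees

It remains to show that the weights for which (4) holds for all invariant kernels form a convex set. Let $\rho^0,\rho^1$ be two such weights, and let $\rho=(1-\alpha)\rho^0+\alpha\rho^1$ with $0<\alpha<1$. Scale the kernels so that $\|W_e\|_{(q_e)}=1$.

Group the singular value decomposition as $W_e=\sum_{\sigma>0}\sigma U_{e,\sigma}$, with one term for each distinct singular value. Each $U_{e,\sigma}$ is invariant, by the transformation rule above. Put

$$\gamma_e(z)=1-(1-z)\rho^0_e-z\rho_e^1,\qquad W_e(z)=\sum_\sigma\sigma^{q_e\gamma_e(z)}U_{e,\sigma}.$$

If $\rho_e=1$, then $\rho^0_e=\rho^1_e=1$, and we put $W_e(z)=W_e$ instead.

On the line $\operatorname{Re}z=j\in\{0,1\}$, the kernel $W_e(z)$ has norm 1 for the exponent $1/(1-\rho_e^j)$. The corresponding average $\Lambda(z)$ is analytic and bounded on the strip, and has modulus at most 1 on both lines. So $|\Lambda|=|\Lambda(\alpha)|\le1$, and (4) is proved.

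### 3.3 Keeping the TRW norm on a tight set

Singular values will turn out to be the worse choice when $\rho_e<1/2$. We therefore allow a tight set $L$ to keep the entrywise norms of (3). Since all weights are positive, no edge outside $L$ has both ends in one component of $(V,L)$.

For each component $C$, condition on the $\Gamma$-orbit $O_C$ of the tuple $(x_s)_{s\in C}$. The factors with $e\in L$ become constants. The tuples are independent and uniform on the transitive sets $O_C$.

Each coordinate map $O_C\to X_s$ carries the uniform measure to the uniform measure. An edge outside $L$ therefore defines an invariant kernel between two orbits, with unchanged nonzero singular values. Contracting $L$ turns every tree in the support of $p$ into a spanning tree of $G/L$. Applying (4) on $G/L$ and averaging over the orbits gives

$$|\Lambda|\le\prod_{e\notin L}\|W_e\|_{(q_e)}\cdot\mathbb E\prod_{e\in L}|W_e|.$$

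By Hölder's inequality, the last factor is at most
$$\prod_T\Big(\mathbb E\prod_{e\in T\cap L}|W_e|^{1/\rho_e}\Big)^{p(T)}.$$
Invariant kernels have constant row and column means, so each expectation over a forest factorizes. We have proved:

**Fact 2** *For invariant kernels and any tight set $L$,*
$$|\Lambda|\le\prod_{e\in L}\big(\mathbb E|W_e|^{1/\rho_e}\big)^{\rho_e}\prod_{e\notin L}\|W_e\|_{(q_e)}.$$

### 3.4 Closed-form spectral upper bound

Consider a model with invariant edge potentials and no node potentials. Let $1=\sigma_{e,1}\ge\sigma_{e,2}\ge\cdots$ be the singular values of $\Psi_e/c_e$. Since $Z=m^n\Lambda$, inequality (4) reads

$$A(\Theta)\le\mathrm{LBP}+\sum_e(1-\rho_e)\log\Big(1+\sum_{i\ge2}\sigma_{e,i}^{1/(1-\rho_e)}\Big).\tag{8}$$

Here and below, terms with $\rho_e=1$ are zero. If all weights are at least $1/2$, Fact 1 with $K\propto\Psi_e^{1/\rho_e}$ shows that the right side is at most the TRW value in (3).

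For cyclic potentials, (8) follows from Fourier duality as in Bennett and Jeong (2022). Write $\Psi_e(i,j)=f_e(i+j)$. Then $\Lambda$ is the sum of $\prod_e\hat f_e(k_e)$ over frequencies that add to zero at each node. The frequencies outside a spanning tree determine the rest. Hölder's inequality over the trees thus gives $\Lambda\le\prod_e\|\hat f_e\|_{\ell^{q_e}}$, and the numbers $|\hat f_e(k)|$ are the singular values of the kernel.

Other arrangements behave differently. Let $\Psi$ be the $5\times5$ block diagonal matrix with blocks

$$\begin{pmatrix}1&1\\1&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.$$

Its singular values are $2,2,1,1,0$. Place it on every edge of a 3-edge-connected cubic graph with uniform weights. The first block alone gives $Z\ge2^n$, whereas (8) would give
$$Z\le5\cdot2^{n-1}\Big(\tfrac25\big(2+2^{1-q}\big)\Big)^{n/2+1},\qquad q=\frac{3n}{n+2}.$$
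The base tends to $9/10$, so this fails for large $n$. By continuity it still fails when the zeros are replaced by a small positive number.

**Fact 3** *Without node potentials, (8) holds if the edge potentials are all invariant or all cyclic. It is at least as tight as TRW when all $\rho_e\ge1/2$. It is false for some generalized associative potentials with five labels.*

## 4 Upper bounds for arbitrary pairwise MRFs

In the counterexample, the labels concentrate on one block. This suggests maximizing over node marginals, as TRW does. For a potential $\Psi$ and a weight $r$, put $q=1/(1-r)$ and define the *spectral edge term*

$$S_r(\mu,\nu)=\inf_{a,b\in\mathbb R^m}\ \log\|e^a\Psi e^b\|_{q;\mu,\nu}-\langle a,\mu\rangle-\langle b,\nu\rangle,\tag{9}$$

where $e^a\Psi e^b$ has entries $e^{a_i}\Psi(i,j)e^{b_j}$.

The norm of a kernel is at least its mean, so Jensen's inequality gives $S_r\ge\langle\mu\nu^{\mathsf T},\theta\rangle>-\infty$. As an infimum of continuous functions, $S_r$ is upper semicontinuous. The maxima below are therefore attained.

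Given a tight set $L$, let $\Phi_e=R_{\rho_e}$ for $e\in L$ and $\Phi_e=S_{\rho_e}$ for $e\notin L$. Define

$$\mathrm{SRW}(\Theta,\rho,L)=\max_\mu\ \sum_s\big(\langle\theta_s,\mu_s\rangle+H(\mu_s)\big)+\sum_{e=(s,t)}\Phi_e(\mu_s,\mu_t).\tag{10}$$

The choice $L=E$ recovers TRW. We now show that every tight set gives an upper bound.

The power $Z^k$ is the partition function of a model whose labels are words of length $k$ and whose edge potentials are $\Psi_e^{\otimes k}$. Group its terms by the empirical distribution $\mu_s$ of the word at each node. There are at most $(k+1)^{mn}$ groups.

Fix one group, and let $X_s$ be the set of words with empirical distribution $\mu_s$. The standard estimate for these sets (Cover and Thomas 2006) is

$$(k+1)^{-m}e^{kH(\mu_s)}\le|X_s|\le e^{kH(\mu_s)}.\tag{11}$$

Let $W_e$ be the restriction of $\Psi_e^{\otimes k}$ to $X_s\times X_t$. The group contributes

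$$\Lambda\prod_s|X_s|\,e^{k\langle\theta_s,\mu_s\rangle}.\tag{12}$$

Permutations of the $k$ positions act transitively on each $X_s$ and leave each $W_e$ invariant. So Fact 2 applies, and it remains to estimate its factors.

Let $e=(s,t)\notin L$. For any $a,b$ put $B=D_{\mu_s}^{1/2}e^a\Psi_ee^bD_{\mu_t}^{1/2}$. The submatrix of $B^{\otimes k}$ on $X_s\times X_t$ is $W_e$ multiplied by the constant
$$\exp k\big(\langle a,\mu_s\rangle+\langle b,\mu_t\rangle-\tfrac12H(\mu_s)-\tfrac12H(\mu_t)\big).$$
This submatrix has norm at most $\|B\|_{q_e}^k$. The kernel norm of $W_e$ is its matrix norm divided by $\sqrt{|X_s||X_t|}$. Using (11) and taking the infimum over $a,b$, we obtain

$$\|W_e\|_{(q_e)}\le(k+1)^m\exp\big(kS_{\rho_e}(\mu_s,\mu_t)\big).$$

Now let $e\in L$. At most $e^{kH(\tau)}$ pairs of words have joint empirical distribution $\tau$, and $W_e=e^{k\langle\tau,\theta_e\rangle}$ on each of them. Summing over at most $(k+1)^{m^2}$ values of $\tau$ and using (11) gives

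$$\big(\mathbb E\,W_e^{1/\rho_e}\big)^{\rho_e}\le(k+1)^{m^2+2m}\exp\big(kR_{\rho_e}(\mu_s,\mu_t)\big).$$

Substituting in (12) and summing over the groups yields $Z^k\le(k+1)^Ce^{k\,\mathrm{SRW}}$, with $C$ independent of $k$. Taking $k$th roots and letting $k\to\infty$ proves:

**Fact 4** *For every pairwise MRF with positive potentials, every positive vector $\rho$ of edge appearance probabilities and every tight set $L$,*
$$A(\Theta)\le\mathrm{SRW}(\Theta,\rho,L).$$

### 4.1 Convexity of SRW

We do not claim that the objective in (10) is always concave. We give a relaxation that is always a convex minimization, and a condition under which it loses nothing.

Call positive numbers $w_{es}$, one for each endpoint $s$ of each edge $e=(s,t)$, *shares* if
$$\sum_{e\ni s}w_{es}=1,\qquad w_{es}+w_{et}\ge\rho_e.$$
Shares exist by the oriented tree construction of Globerson and Jaakkola (2007b). Root the random tree at a uniform node, and let $w_{es}$ be $1/(n\deg s)$ plus the probability that $e$ joins $s$ to its parent.

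For vectors $\lambda_{es}$ with $\sum_{e\ni s}\lambda_{es}=\theta_s$, define the *pieces*

$$P_e(\lambda)=\max_{\mu,\nu}\ \Phi_e(\mu,\nu)+w_{es}H(\mu)+w_{et}H(\nu)+\langle\lambda_{es},\mu\rangle+\langle\lambda_{et},\nu\rangle,\tag{13}$$

and put $\mathrm{SRWPW}=\inf_\lambda\sum_eP_e(\lambda)$. Each piece is convex in $\lambda$ and is a maximum over only $2m-2$ variables.

When the marginals agree, the objectives in (13) add up to that in (10). Hence $\mathrm{SRW}\le\mathrm{SRWPW}$. If every objective in (13) is concave, Lagrange duality gives equality and an optimal $\lambda$. The constraint qualification holds because uniform marginals are feasible and lie in the relative interior.

A piece with $\Phi_e=R_r$ is always concave. Indeed, choose $r_1\in[0,w_{es}]$ and $r_2\in[0,w_{et}]$ with sum $r$. Then
$$-rI(\tau)+r_1H(\mu)+r_2H(\nu)=r_1H(x_s|x_t)+r_2H(x_t|x_s)$$
is concave in $\tau$, and partial maximization preserves concavity.

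For a piece with $\Phi_e=S_r$ and $r\ge1/2$, shift $a$ by $(1/q-1/2)\log\mu$ and $b$ by $-\frac12\log\nu$ in (9). With $M=e^a\Psi e^b$, this gives

$$S_r(\mu,\nu)+(r-\tfrac12)H(\mu)+\tfrac12H(\nu)=\inf_{a,b}\ \log\|D_\mu^{1/q}M\|_q-\langle a,\mu\rangle-\langle b,\nu\rangle.\tag{14}$$

For $q=\infty$ we read $D_\mu^{1/q}$ as the identity. The formula also holds when $\mu$ or $\nu$ has zeros, since the corresponding coordinates of $a,b$ can be sent to $-\infty$ at no cost.

Epstein (1973) proved that $X\mapsto\operatorname{tr}(M^*X^\beta M)^{1/\beta}$ is concave on positive semidefinite matrices for $0<\beta\le1$. Taking $\beta=2/q$ shows that $\|D_\mu^{1/q}M\|_q^q$ is concave in $\mu$ for $2\le q<\infty$. For $q=\infty$ the norm does not depend on $\mu$. So (14) is an infimum of concave functions of $(\mu,\nu)$, and is concave.

The same holds with the endpoints exchanged, and hence for every pair of entropy coefficients on the segment from $(r-\frac12,\frac12)$ to $(\frac12,r-\frac12)$. Two shares that are both at least $r-\frac12$ dominate a point of this segment. We conclude:

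**Fact 5** *For any shares, $\sum_eP_e(\lambda)$ is convex in $\lambda$ and bounds $A(\Theta)$ from above at every feasible $\lambda$. Suppose that each $e=(s,t)\notin L$ has $\rho_e\ge1/2$ and $w_{es},w_{et}\ge\rho_e-1/2$. Then (10) and (13) are concave maximizations, and $\mathrm{SRWPW}=\mathrm{SRW}$.*

If $\sum_{e\ni s}\rho_e\le2$ at every node, shares proportional to $\rho_e$ satisfy $w_{es}\ge\rho_e/2\ge\rho_e-1/2$. This covers 3-edge-connected cubic graphs with uniform weights.

### 4.2 Tightness of SRW

**Edge terms** Both edge terms depend only on the labels in the supports of $\mu$ and $\nu$, so we restrict to those. By Sinkhorn (1967), there are $a,b$ such that $K=(e^a\Psi e^b)^{1/r}$ has unit row and column means. Let $\tau^*(i,j)=\mu_iK(i,j)\nu_j$. Every $\tau$ with marginals $\mu,\nu$ satisfies
$$\langle\tau,\theta\rangle-rI(\tau)=-\langle a,\mu\rangle-\langle b,\nu\rangle-r\,\mathrm{KL}(\tau\,\|\,\tau^*).$$
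Thus $R_r=-\langle a,\mu\rangle-\langle b,\nu\rangle$. Using these $a,b$ in (9), for any weight $r'$, gives

$$S_{r'}(\mu,\nu)\le R_r(\mu,\nu)+\log\|K^r\|_{1/(1-r');\mu,\nu}.\tag{15}$$

By Fact 1, $S_r\le R_r$ for $r\ge1/2$. The inequality is strict if $1/2<r<1$, the marginals are positive and $\Psi$ has rank above one.

For $r\le1/2$ the order reverses. Let $W=e^{a'}\Psi e^{b'}$. Fact 1 for $K^{1-r}$, duality of Schatten norms and Jensen's inequality give
$$\|W\|_{q;\mu,\nu}\ge\mathbb E\,WK^{1-r}=\mathbb E_{\tau^*}[W/K^r]\ge e^{\langle a'-a,\mu\rangle+\langle b'-b,\nu\rangle},$$
so $S_r\ge R_r$. The threshold $1/2$ is therefore exact.

**SRW vs TRW** Let $L$ be the smallest tight set containing all edges with $\rho_e<1/2$. Take $\lambda^*$ optimal for the TRW pieces, so that these add up to $\mathrm{TRW}(\Theta,\rho)$. Replacing $R$ by $S$ outside $L$ increases no piece.

To obtain strictness, we check that every maximizer of a TRW piece is positive. Suppose $\mu_i=0$, and replace the optimal $\tau$ by $(1-\varepsilon)\tau+\varepsilon\,\delta_i\nu^{\mathsf T}$. This fixes $\nu$, and it does not increase $I$, which is convex when one marginal is fixed. The linear terms change by $O(\varepsilon)$, while $H(\mu)$ gains $\varepsilon\log(1/\varepsilon)-O(\varepsilon)$. Since $w_{es}>0$, this contradicts maximality. The same argument applies to $\nu$.

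If a spectral piece had the same value as its TRW piece, its maximizer would also maximize the TRW piece. We would then have $S_r=R_r$ at positive marginals. The strict edge inequality rules this out when $1/2<r<1$ and $\Psi$ has rank above one. This proves:

**Fact 6** *Let $L$ be the smallest tight set containing every edge with $\rho_e<1/2$, so that $L=\emptyset$ if there is no such edge. For every pairwise MRF with positive potentials, and any shares,*
$$A(\Theta)\le\mathrm{SRW}\le\mathrm{SRWPW}\le\mathrm{TRW}(\Theta,\rho).$$
*The last inequality is strict if some $e\notin L$ has $1/2<\rho_e<1$ and $\operatorname{rank}\Psi_e>1$.*

The strict gain needs no further global optimization: it is enough to re-evaluate each piece at $\lambda^*$.

The grid experiments of Krishnamurthy et al. (2008) use uniform spanning trees. There $\rho_e$ is an effective resistance, and by Rayleigh monotonicity it is at least its value $1/2$ in the infinite grid. The average weight exceeds $1/2$, and no weight is 1. So the improvement is strict whenever no edge potential has rank one.

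## 5 Closed-form bounds on the error of the Bethe approximation

Take $L=\emptyset$, and apply (15) with $r=1$ and $r'=\rho_e$. The kernel $K$ depends on the marginals, but it always has the cross-ratios of $\Psi_e$. Put

$$\Delta_e=\max_{i,j,k,l}\big(\theta_e(i,j)+\theta_e(k,l)-\theta_e(i,l)-\theta_e(k,j)\big),\qquad\kappa_e=\tanh(\Delta_e/4).$$

By the inequality of Hopf (1963), a positive averaging operator with cross-ratios at most $e^{\Delta_e}$ multiplies the oscillation $\max f-\min f$ by at most $\kappa_e$. This applies to both $K$ and its adjoint.

The constant function gives $K$ the singular value 1. A real eigenfunction of $K^*K$ orthogonal to the constants has positive oscillation, so all other singular values are at most $\kappa_e$. Hence, at all marginals,
$$S_{\rho_e}\le R_1+(1-\rho_e)\log\big(1+(m-1)\kappa_e^{q_e}\big).$$

We substitute this in (10) and use Fact 4. For the opposite direction we use the theorem of Ruozzi (2012) that $\mathrm{Bethe}\le A$ for attractive binary models.

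**Fact 7** *Every pairwise MRF with positive potentials satisfies, for every $\rho$,*
$$A(\Theta)\le\mathrm{Bethe}(\Theta)+\sum_e(1-\rho_e)\log\Big(1+(m-1)\kappa_e^{1/(1-\rho_e)}\Big).$$
*In particular, an Ising model with couplings $J_e\ge0$ and arbitrary node potentials satisfies*
$$0\le A(\Theta)-\mathrm{Bethe}(\Theta)\le\sum_e(1-\rho_e)\log\Big(1+(\tanh J_e)^{1/(1-\rho_e)}\Big).\tag{16}$$

The error bound of Krishnamurthy et al. (2008, Fact 10) requires attractive binary models without node potentials. Weller and Jebara (2014) bound $A-\mathrm{Bethe}$ for general models, but in terms of the graph alone. Each term in Fact 7 decays exponentially in $1/(1-\rho_e)$.

The upper bound in (16) is attained on every zero-field cycle with positive couplings. Write $t_e=\tanh J_e$, and choose $1-\rho_e$ proportional to $-\log t_e$. The bound becomes $\log(1+\prod_et_e)$, which equals $A-\mathrm{LBP}$. On a cycle the Bethe entropy is a sum of conditional entropies, so concavity and spin-flip symmetry give $\mathrm{Bethe}=\mathrm{LBP}$.

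## 6 Examples

The comparisons in this section are analytic. We have run no computer experiments.

### 6.1 Associative potentials

For a zero-field Ising model, (3) and (8) both add one term per edge to LBP. For $\tanh|J_e|=1/2$ these terms are as follows.

| $\rho_e$ | 1/2 | 2/3 | 4/5 | 9/10 |
|---|---|---|---|---|
| TRW (3) | 0.1116 | 0.0607 | 0.0316 | 0.0143 |
| Spectral (8) | 0.1116 | 0.0393 | 0.0062 | 0.0001 |

**Cubic graphs** Let $G$ be 3-edge-connected and cubic, with uniform weights and couplings $\pm J$ for a fixed $J>0$. Put $t=\tanh J$. As $n\to\infty$, the bound (8) divided by $n$ tends to

$$\log2+\tfrac32\log\cosh J+\tfrac12\log(1+t^3)=\tfrac12\log\big(e^{3J}+3e^{-J}\big).\tag{17}$$

We compare this with any *decomposition bound* $\sum_Fp_FA(\Theta^F)$. Here $\sum_Fp_F\Theta^F=\Theta$ is a convex combination, and each $\Theta^F$ is a pairwise model on a spanning subgraph $F$ that excludes a fixed minor. Trees, planar subgraphs and subgraphs of bounded treewidth all qualify.

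Fix a large $\ell$. Galluccio et al. (2001) show that a nonempty graph with an excluded minor and large enough girth has either a node of degree at most one, or a path of $\ell$ edges whose inner nodes have degree two. So if $G$ has large girth, each $F$ can be built by adding such nodes and paths one at a time.

Let $\varepsilon=1/(1+e^{3J})$, and let $h$ be its binary entropy. We assign spins while building $F$:

- An isolated node gets a uniform spin.
- A pendant node violates its edge with probability $\varepsilon$.
- On a path, the endpoints fix the parity of the number of violated edges. We draw a number of that parity, within 2 of $\varepsilon\ell$ and with mean $\varepsilon\ell$. We then violate a uniformly chosen set of that many edges.

A path adds entropy at least $\ell h-O(\log\ell)$, so the total is at least $n(h-O(\log\ell/\ell))$. The distribution is flip symmetric, and each edge of $F$ is violated with probability exactly $\varepsilon$. Its node and edge marginals therefore do not depend on $F$. The Gibbs variational principle gives

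$$\frac1n\sum_Fp_FA(\Theta^F)\ge\tfrac32J(1-2\varepsilon)+h-O\Big(\frac{\log\ell}{\ell}\Big)=\tfrac12\log\big(e^{3J}+2+e^{-3J}\big)-O\Big(\frac{\log\ell}{\ell}\Big).$$

By the AM–GM inequality, $2+e^{-3J}>3e^{-J}$. Comparing with (17), we obtain:

**Fact 8** *Fix $J>0$ and an excluded minor. There is $c>0$ such that, for every zero-field $\pm J$ Ising model on a 3-edge-connected cubic graph of large enough girth, (8) with uniform weights lies at least $cn$ below every such decomposition bound.*

On triangle-free cubic graphs, the bound of Sah et al. (2020) exceeds LBP by $\frac16\log(1+9t^4+6t^6)$ per node. Our limiting excess $\frac12\log(1+t^3)$ is smaller for all $t\ge1/3$. Theirs is smaller for small $t$.

### 6.2 Arbitrary pairwise potentials with many labels

Fix a graph with a cycle and weights that all exceed $1/2$, and take $L=\emptyset$. Let the node potentials vanish. Draw all entries $\theta_e(i,j)$ independently from one bounded, nonconstant law. Let $\psi$ denote a typical entry of $\Psi_e$, and let $\bar\psi$ be its mean. The estimates below hold with probability tending to 1 as $m\to\infty$.

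Write $\Psi_e=\bar\psi\,\mathbf 1\mathbf 1^{\mathsf T}+N_e$. The entries of $N_e$ are independent, centered and bounded, so $\|N_e\|_\infty=O(\sqrt m)$ (Vershynin 2018).

Replace the potentials by $\bar\psi$ one at a time. Given all labels except $x_s$ and $x_t$, the factors other than $\Psi_{st}$ have the form $u(x_s)v(x_t)$ with $u,v$ bounded. Each replacement thus changes $Z/m^n$ by $O(m^{-1/2})$, and

$$A=n\log m+|E|\log\bar\psi+o(1).\tag{18}$$

**SRW** Taking $a=b=0$ in (9) gives
$$S_{\rho_e}\le\log\big(\bar\psi+\|N_e\|_{q_e;\mu_s,\mu_t}\big).$$
This is $O(1)$, because $q_e\ge2$. Since $\mathrm{SRW}\ge A$, a maximizer of (10) has $H(\mu_s)\ge\log m-O(1)$ at every node.

Call a label *heavy* at $s$ if its probability exceeds $m^{-3/4}$. If the heavy labels have total mass $\delta$, then $H(\mu_s)\le\log2+(1-\delta/4)\log m$. Hence $\delta=O(1/\log m)$.

The heavy rows and columns of $D_{\mu_s}^{1/2}N_eD_{\mu_t}^{1/2}$ therefore have Frobenius norm $o(1)$. The remaining block has Frobenius norm $O(1)$ and operator norm $O(m^{-1/4})$. Since $q_e>2$, its $q_e$-norm is also $o(1)$. By (18), $\mathrm{SRW}\le A+o(1)$.

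**TRW** Fix $r>0$, and let $\tau\propto\Psi_e^{1/r}$. By Hoeffding's inequality, all entries of its marginals $\mu,\nu$ are $(1+o(1))/m$. The table $\tau-\mu\nu^{\mathsf T}+\mathbf 1\mathbf 1^{\mathsf T}/m^2$ has uniform marginals and entries $(1+o(1))\tau(i,j)$. So at uniform marginals
$$R_r\ge r\log\mathbb E\psi^{1/r}-o(1).$$

Every weight vector has an edge of weight at most $r_0=(n-1)/|E|<1$, and $R_r$ is nonincreasing in $r$. Use $r=r_0$ on that edge and $r=1$ on the others. Uniformly over the weights, this gives
$$\mathrm{TRW}-A\ge r_0\log\mathbb E\psi^{1/r_0}-\log\bar\psi-o(1).$$
The constant is positive by Jensen's inequality.

**Fact 9** *For this random model, on a fixed graph with a cycle and with all $\rho_e>1/2$, the error $\mathrm{SRW}-A$ tends to 0 in probability as $m\to\infty$. With probability tending to 1, the error of TRW, optimized over its weights, stays above a positive constant.*

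## 7 Conclusion

The closed form of TRW measures a potential by its entries. Measuring it by its singular values also gives a valid bound, for all positive pairwise models once the node marginals are optimized. The spectral edge term is the tighter of the two above weight $1/2$, and the looser below it.

The method has three limits. It gains nothing when the tight set of Fact 6 contains every edge, as on large complete graphs with uniform weights. On large square grids most weights are close to $1/2$, so we expect a small gain per edge unless there are many labels. Finally, concavity of the objective is proved only under the condition of Fact 5. A message passing scheme for (13), and a corresponding bound for regions larger than edges, are natural next steps.
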